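# On the Strength of Master Equality Cuts in Undirected Networks with Subadditive Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the capacity-indexed formulation of a network flow problem, the arcs crossing any node set give rise to a Master Equality Polyhedron (MEP). We study the relaxation that imposes all of these polyhedra at once. We consider undirected single-commodity networks with any number of sources and sinks, no hard capacities, and nondecreasing subadditive edge costs.

When the edge costs are multiples of one function, we show that the worst-case integrality gap over networks with at most $k$ terminals and no $K_h$ minor is $\Theta(\log\min\{k,h\})$. In particular, it is bounded by a constant on planar networks. For unrelated edge costs we prove an upper bound that is larger by a factor $O(\log 2n)$, where $n$ is the order of the MEP. In both cases, all facets of MEP together improve on one family of rank one mixed-integer rounding inequalities by a factor of at most 9.

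## 1 Introduction

For integers $n>0$ and $r\ge 0$, the Master Equality Polyhedron (MEP) is

$$K(n,r)=conv\Big\{(X,Y)\in\mathbb Z^n_+\times\mathbb Z^n_+:\ \sum_{t=1}^n tX_t-\sum_{t=1}^n tY_t=r\Big\}.$$

Dash, Fukasawa and Günlük [9] characterized its facets. One of their motivations was fixed-charge network flow, where valid inequalities for $K(n,r)$ are called homogeneous extended capacity cuts and have been effective in computation [21]. They also asked for interesting facets beyond lifted cyclic group facets and rank one mixed-integer rounding (MIR) inequalities. We ask how much of the integrality gap MEP is guaranteed to close, and how much such additional facets can contribute.

Let $G=(V,E)$ be a connected undirected graph, possibly with parallel edges. Let $d\in\mathbb Z^V$ be a nonzero demand vector with $d(V)=0$, where $d(S)=\sum_{v\in S}d_v$. Nodes with $d_v\neq0$ are *terminals*. We fix an orientation of the edges and write $\partial f$ for the vector of net inflows of a signed flow $f\in\mathbb R^E$. Our problem is

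$$z^*=\min\Big\{\sum_{e\in E}c_e(|f_e|):\ f\in\mathbb Z^E,\ \partial f=d\Big\}.\tag{1}$$

Each $c_e:\mathbb Z_+\to\mathbb R_+$ is assumed to be nondecreasing and subadditive, with $c_e(0)=0$. This covers a fixed charge plus a linear cost, nondecreasing concave costs, and the cost of installing capacity in modules. The network has a *common tariff* if $c_e(t)=\ell_e\,c(t)$ for one such function $c$ and lengths $\ell\ge0$.

Let $n$ be at least the total supply. Cancelling a directed cycle of flow does not increase cost, so some optimal flow has $|f_e|\le n$ on every edge. The capacity-indexed formulation has a variable $x_a^t$ for each of the two arcs $a$ of an edge and each $t\in\{1,\dots,n\}$, indicating that $a$ carries $t$ units. An arc has the cost function of its edge. Let $X_t(S)$ and $Y_t(S)$ be the sums of $x^t_a$ over the arcs entering and leaving $S$, respectively. The *MEP relaxation* is

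$$z_{MEP}=\min\Big\{\sum_{a,t}c_a(t)x_a^t:\ x\ge0,\ (X(S),Y(S))\in K(n,d(S))\ \text{ whenever } d(S)\ge0\Big\}.\tag{2}$$

It includes the flow balance equations, and $z_{MEP}\le z^*$. Flow balance alone can leave a gap of $n$. For example, take the tariff $c(t)=1$ for $t\geq 1$, and let a source send $n-1$ units over an edge of length zero and one unit over an edge of length one.

We show that, with a common tariff, the worst case of $z^*/z_{MEP}$ is $\Theta(\log\min\{k,h\})$ over networks with at most $k$ terminals and no $K_h$ minor. Without a common tariff, the ratio is $O(\log\min\{k,h\}\cdot\log 2n)$. These upper bounds use only simple cut-set inequalities of the kind studied in network loading [1, 3]. The remaining facets of MEP raise the bound by a factor of at most 9.

To the best of our knowledge, the worst-case strength of (2) has not been analyzed before, but two special cases follow from known methods. For pure fixed charges, the result of Goemans and Williamson [14] gives a gap of at most 2. For a common tariff, the tree embedding argument of Awerbuch and Azar [2], together with [10], gives $O(\log k)$. That argument does not give a constant on planar graphs, since even series-parallel graphs require logarithmic distortion [16].

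Other known gaps concern relaxations with a separate flow for each source–sink pair. With a single sink, the gap is constant for a common tariff [20] and $O(\log k)$ in general [7]. For several prescribed pairs, see [6, 12]. In (1) no pairing of sources with sinks is given, and (2) has no variables for individual pairs.

In Section 2 we state the main result and compare the facets of MEP with cut-set inequalities. Section 3 contains the central argument, a rounding theorem for rent-or-buy costs. In Section 4 we pass to general costs, and in Section 5 we give lower bounds. We conclude in Section 6 with some open questions.

## 2 The strength of the MEP relaxation

Throughout, $k\ge2$ bounds the number of terminals, and $h\ge4$ is such that $G$ has no $K_h$ minor. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We write $\delta(S)$ for the set of edges with exactly one end in $S$.

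We repeatedly use Gale's theorem [11]: if $b(V)=0$, then a real flow with $\partial f=b$ and $|f|\le u$ exists if and only if $|b(S)|\le u(\delta(S))$ for all $S$.

For $0<r\le n$, the inequality $\sum_t\min\{t,r\}X_t\ge r$ is valid for $K(n,r)$. It is the MIR inequality obtained after dividing the defining equation by $n+r$. Adding the variables of the two arcs of each edge, we see that $z_{MEP}$ is at least the value $z_{CUT}$ of the *cut-set relaxation*

$$\min\Big\{\sum_{e,t}c_e(t)w_e^t:\ w\ge0,\ \sum_{e\in\delta(S)}\sum_{t=1}^n\min\{t,|d(S)|\}\,w_e^t\ge|d(S)|\ \ \forall S\subseteq V\Big\}.\tag{3}$$

### 2.1 The main result

**Theorem 2.1** *Consider problem (1) on an undirected network with nondecreasing subadditive costs, at most $k$ terminals and no $K_h$ minor. Let $n$ be at least the total supply.*

*(i) If the network has a common tariff, then $z^*\le O(\log\min\{k,h\})\,z_{CUT}$.*

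*(ii) In general, $z^*\le O(\log\min\{k,h\}\cdot\log 2n)\,z_{CUT}$.*

*(iii) $z_{CUT}\le z_{MEP}\le 9\,z_{CUT}$.*

*(iv) For all $k$ and $h$, there is such a network with a common tariff for which $z^*\ge\Omega(\log\min\{k,h\})\,z_{MEP}$.*

We prove (iii) next. Parts (i) and (ii) are proved in Sections 3 and 4, and part (iv) in Section 5.

### 2.2 Facets of $K(n,r)$ and cut-set inequalities

We need the following facts, which are contained in Observation 2.8, Lemma 2.9, Observation 2.10 and Section 5 of [9].

**Lemma 2.2 (Dash, Fukasawa and Günlük [9])** *The polyhedron $K(n,0)$ equals its linear relaxation. Let $0<r\le n$, and let*

$$\sum_t g(t)X_t+\sum_t g(-t)Y_t\ge g_0\tag{4}$$

*define a facet of $K(n,r)$ that is not given by a nonnegativity constraint. Put $g(0)=0$. Then $g_0=g(r)$, and $g(i)+g(j)\ge g(i+j)$ whenever $i,j,i+j\in\{-n,\dots,n\}$. Moreover, $g(i)/i\ge-g(-j)/j$ for all $i,j\in\{1,\dots,n\}$.*

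By the last property, we can subtract a multiple of the defining equation from (4) so that $g\ge0$. This preserves the other properties.

**Lemma 2.3** *Let $g\ge0$ be as in Lemma 2.2, and let $a_t=\frac1t\sum_{s=1}^t\big(g(s)+g(-s)\big)$. Then $4a_t\ge g(r)\min\{t,r\}/r$ for $t=1,\dots,n$.*

**Proof.** Let $1\le m\le t$. Averaging $g(m)\le g(s)+g(m-s)$ over $s=1,\dots,t$ gives $g(m)\le2a_t$, because the numbers $m-s$ are distinct and lie in $[-t,t]$. As $r$ is a sum of $\lceil r/t\rceil$ integers from $[1,t]$, we get $g(r)\le2\lceil r/t\rceil a_t$. Finally, $\lceil r/t\rceil\le2r/\min\{t,r\}$. ∎

**Proof of Theorem 2.1(iii).** The first inequality was shown above. For the second, let $w$ be optimal for (3).

The capacities $u_e=\sum_t tw_e^t$ satisfy Gale's condition, so there is a real flow $f$ with $\partial f=d$ and $|f|\le u$. For each edge with $f_e\ne0$, put $x_a^t=w_e^t|f_e|/u_e$ on the arc $a$ in the direction of the flow. Set all other variables to zero. This point satisfies flow balance and costs at most $z_{CUT}$.

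Now add $4\sum_{t\ge s}w_e^t/t$ to $x_a^s$, for every $s$ and both arcs $a$ of every edge $e$. Flow balance is preserved. As the costs are nondecreasing, the added cost is at most $8z_{CUT}$.

Sets with $d(S)=0$ impose nothing further, by Lemma 2.2. Let $r=d(S)>0$, and consider a facet (4) with $g\ge0$. By Lemma 2.3 and (3), the added part alone contributes

$$\sum_{e\in\delta(S)}\sum_t4a_tw_e^t\ \ge\ \frac{g(r)}r\sum_{e\in\delta(S)}\sum_t\min\{t,r\}w_e^t\ \ge\ g(r)$$

to its left-hand side. Hence $x$ is feasible for (2). ∎

## 3 Rounding for rent-or-buy costs

In this section the cost of an edge grows linearly up to one unit of flow and is constant afterwards.

**Theorem 3.1** *Let $G$ have no $K_h$ minor, and let $\ell,u\in\mathbb R^E_+$. Let $b\in\mathbb R^V$ have at most $k$ nonzero entries and satisfy $b(V)=0$ and*

$$u(\delta(S))\ge\min\{1,|b(S)|\}\qquad\forall S\subseteq V.\tag{5}$$

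*Then there is a real flow $f$ with $\partial f=b$ and*

$$\sum_e\ell_e\min\{1,|f_e|\}\le O(\log\min\{k,h\})\sum_e\ell_eu_e .$$

Condition (5) places no bound on $|b(S)|$ when $u(\delta(S))\ge1$, so Gale's theorem does not apply. We show that any serious violation of Gale's condition forces some ball to contain a large amount of capacity. We then contract such balls in order of scale, paying with the capacity near them. Contracted edges are never charged again, which avoids a loss proportional to the number of scales.

### 3.1 Preliminaries

The left-hand side in Theorem 3.1 is nondecreasing in $\ell$. By approximating $\ell$ from above and scaling, we may assume that all lengths are positive integers. Replace each edge $e$ by a path of $\ell_e$ edges of capacity $u_e$, and give the new nodes zero demand. This preserves (5) and both sides of the claimed inequality. Since $h\ge4$, it creates no $K_h$ minor.

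We therefore assume $\ell\equiv1$ and put $U=u(E)$. Distances are measured in numbers of edges. The parameters $k$ and $h$ enter only through the following known result.

**Lemma 3.2 ([4], [8])** *There is a number $\beta\ge1$, with $\beta=O(\log\min\{k,h\})$, for which the following holds. Let $H$ be a graph with no $K_h$ minor and at most $k$ marked nodes, and let $s>0$. Then there is a random partition of the nodes of $H$ such that*

*(a) marked nodes in the same part are at distance less than $s$ in $H$, and*

*(b) each edge has its ends in different parts with probability at most $\beta/s$.*

The bound $O(\log k)$ is given by the partition of Calinescu, Karloff and Rabani [4]. The bound $O(\log h)$ follows from the padded decompositions of Conroy and Filtser [8]. A bound depending only on $h$ was first obtained by Klein, Plotkin and Rao [19]. We fix

$$\gamma=1/(50\beta).$$

### 3.2 Blocks and hubs

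We build a growing set $F\subseteq E$ of *bought* edges. The *price* of a walk is its number of edges outside $F$, and the price of a flow $f$ is $\sum_{e\notin F}|f_e|$. Prices can only decrease as $F$ grows. It suffices to construct flows whose net inflow vectors sum to $b$, such that $|F|$ plus the sum of their prices is $O(\beta U)$.

We maintain a partition of $V$ into connected sets called *blocks*. Let $H$ be obtained by contracting the blocks, keeping parallel edges and deleting loops. Then $H$ has no $K_h$ minor and satisfies (5). A block $A$ is a terminal if $b(A)\neq0$, and there are at most $k$ such blocks.

Each block $A$ has a *root* $o(A)\in A$ and a *radius* $rad(A)$. Every node of $A$ is joined to $o(A)$ by a walk of price at most $rad(A)$. Consequently:

**Observation 3.3** *An edge of $H$ between $A$ and $B$ lifts to a walk from $o(A)$ to $o(B)$ of price at most $1+rad(A)+rad(B)$.*

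At all times, the demand that remains to be routed is $b(A)$ at the root of each block $A$.

Some blocks are designated as *hubs*. Let $H^\circ$ be $H$ with the hubs deleted. For a non-hub $A$ and an integer $s\ge1$, let $vol^\circ(A,s)$ be the total capacity of the edges of $H$ that have an end at $H^\circ$-distance less than $s$ from $A$. Edges leading to hubs are included in this count.

The construction has one stage for each scale $\Delta=1,2,4,\dots$. At the start of the stage with scale $\Delta$ we require

$$rad(A)\le7\Delta\quad\text{for every block }A,\tag{I1}$$

$$vol^\circ(A,s)\le\gamma s\quad\text{for every non-hub }A\text{ and }s=1,\dots,\Delta.\tag{I2}$$

Initially $F=\emptyset$, the blocks are single nodes of radius zero, and the hubs are the nodes with $u(\delta(v))>\gamma$. Both conditions then hold for $\Delta=1$.

The next lemma shows that Gale's condition holds locally, away from the hubs, up to a factor of 2.

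**Lemma 3.4** *Assume (I2). Let $Q$ be a set of non-hubs whose terminals are at pairwise $H^\circ$-distance less than $\Delta/2$. Then $|b(S)|\le2u(\delta(S))$ for all $S\subseteq Q$.*

**Proof.** Suppose not. Changing the sign of $b$ if necessary, let $S\subseteq Q$ be inclusionwise minimal with $b(S)>2u(\delta(S))$. By (5), $b(S)>2$.

For $T\subseteq S$, let $in(T)$ be the capacity between $T$ and $S\setminus T$, and let $out(T)$ be the capacity between $T$ and the complement of $S$. We have $u(\delta(S\setminus T))=u(\delta(S))-out(T)+in(T)$. Minimality of $S$ therefore gives

$$b(T)\ge2\,out(T)-2\,in(T)\qquad\forall T\subseteq S.\tag{6}$$

In particular, $-b(T)\le2\,in(T)$ for all $T$. By the max-flow min-cut theorem, a flow inside $S$ with capacities $2u$ cancels all negative entries of $b$ on $S$ against positive ones. It leaves a vector $\mu$ on $S$ with

$$0\le\mu\le\max\{b,0\},\qquad\mu(S)=b(S),\qquad|\mu(T)-b(T)|\le2\,in(T)\quad\forall T\subseteq S.$$

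We claim that

$$in(T)\ge\mu(T)/8\qquad\text{for all }T\subseteq S\text{ with }\mu(T)\le1.\tag{7}$$

We may assume $in(T)<1/8$, so that $b(T)<5/4$. By (6),

$$u(\delta(T))=in(T)+out(T)\le2\,in(T)+b(T)/2<1.$$

Now (5) gives $b(T)\le u(\delta(T))\le2\,in(T)+b(T)/2$. Thus $b(T)\le4\,in(T)$ and $\mu(T)\le6\,in(T)$, which proves (7).

Let $N(A,s)$ be the set of non-hubs at $H^\circ$-distance at most $s$ from $A$. Choose the smallest integer $s\ge0$ for which some $A$ in the support of $\mu$ has $\mu(N(A,s))>1$. The support of $\mu$ consists of terminals of $Q$ and $\mu(S)>2$, so $s<\Delta/2$. Also $s\ge1$, since (I2) gives $u(\delta(A))\le\gamma$ and then (5) gives $\mu(A)\le\gamma$.

Partition $H^\circ$ by Lemma 3.2 with parameter $s$ and the terminals marked. By the choice of $s$, every part has $\mu$-value at most 1. Choose $\rho$ uniformly from $\{s,\dots,2s-1\}$, and intersect every part with $S\cap N(A,\rho)$. The resulting sets $T$ have total $\mu$-value greater than 1, so (7) gives $\sum_T in(T)>1/8$.

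Every edge contributing to this sum is an edge of $H^\circ$ counted in $vol^\circ(A,2s)$. If it lies inside $N(A,\rho)$, it is cut by the partition and contributes at most twice. Otherwise it leaves $N(A,\rho)$ and contributes once. A given edge is cut with probability at most $\beta/s$, and it leaves $N(A,\rho)$ with probability at most $1/s$. By (I2), the expected value of the sum is at most

$$\frac{2\beta+1}{s}\,vol^\circ(A,2s)\le6\beta\gamma<\frac18,$$

a contradiction. ∎

### 3.3 One stage of the construction

Assume (I1) and (I2) at scale $\Delta$. Unless stated otherwise, distances refer to $H$ at the start of the stage.

*Step 1: Centers.* Call a non-hub $A$ *dense* if $vol^\circ(A,s)>\gamma s$ for some $s\le2\Delta$. By (I2) such an $s$ exceeds $\Delta$, and hence

$$vol^\circ(A,2\Delta)>\gamma\Delta.\tag{8}$$

Choose a maximal set of dense blocks at pairwise distance at least $4\Delta$. These blocks, together with all hubs, are the *centers*. Every dense block is within distance $4\Delta$ of a center. The edge sets counted in (8) are disjoint for distinct dense centers.

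*Step 2: Groups.* Start with each center as a separate *group*. While two groups are at distance less than $18\Delta$, merge a closest pair together with a shortest path between them. The final groups are connected and at pairwise distance at least $18\Delta$. A group with $m$ centers was formed using $m-1$ paths, each with fewer than $18\Delta$ edges.

*Step 3: Regions.* For a group $\Gamma$, let $vol(\Gamma,s)$ be the capacity of the edges with an end at distance less than $s$ from $\Gamma$. Put

$$W=W(\Gamma)=vol(\Gamma,9\Delta).$$

No edge is counted in $W$ for two groups of the same stage.

Let $\rho$ be the smallest integer in $[4\Delta,9\Delta]$ that maximizes $vol(\Gamma,\rho)-W\rho/\Delta$. This expression is at least $-4W$ at $4\Delta$, and at most $-4W$ from $5\Delta$ on, so $\rho<5\Delta$. By maximality,

$$vol(\Gamma,\rho+s)-vol(\Gamma,\rho)\le Ws/\Delta,\qquad s=1,\dots,4\Delta.\tag{9}$$

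The *region* $R$ of $\Gamma$ is the set of blocks at distance at most $\rho$ from $\Gamma$. It is connected, and (9) gives $u(\delta(R))\le W/\Delta$. The regions are disjoint, and together they contain all hubs and all dense blocks.

*Step 4: Buying edges.* For each group $\Gamma$, buy the lifts of the paths used to form it, and put $\Gamma^+=\Gamma$.

For each $B\in R$, fix a shortest path from $B$ to $\Gamma$. Its *initial segment* ends at its first block in $\Gamma^+$. The *weight* of this segment is the sum of the radii of its blocks outside $\Gamma^+$. While some initial segment has weight greater than $\Delta$, buy its lift and add its blocks to $\Gamma^+$.

Let $o$ be the root of any block of $\Gamma$. All roots of blocks in $\Gamma^+$ are now joined to $o$ at price zero. Every remaining initial segment has fewer than $5\Delta$ edges and weight at most $\Delta$, and it ends at a block of radius at most $7\Delta$. Therefore every node of every block in $R$ is joined to $o$ at price at most

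$$5\Delta+2\Delta+7\Delta=14\Delta.\tag{10}$$

*Step 5: Moving demand.* For each region, we move the demands of its blocks from their roots to $o$. This is free for hubs, because they belong to $\Gamma$.

To handle the other blocks, apply Lemma 3.2 to $H^\circ$ with $s=\Delta/2$ and the terminals marked. Restrict the partition to the non-hubs of $R$. Fix an outcome in which the capacity between different parts is at most $2\beta W/\Delta$.

Consider a part $Q$. Contract its complement in $H$ to one node, and apply Lemma 3.4 and Gale's theorem. This gives a flow, bounded by $2u$ and supported on the edges meeting $Q$, that has net inflow $b(B)$ at each $B\in Q$.

Lift the flow on the edges inside $Q$ using Observation 3.3. For each edge leaving $Q$ at a block $B$, send its flow between $o(B)$ and $o$ instead, along a walk as in (10). This moves the demand of $Q$ to $o$.

*Step 6: Contracting.* Replace each region by one block, with root $o$ and radius $14\Delta$. Call its group *large* if $W>\gamma\Delta/2$, and *small* otherwise. The new block is a hub if and only if its group is large.

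**Lemma 3.5** *After the stage, (I1) and (I2) hold at scale $2\Delta$.*

**Proof.** The new radii are valid by (10), and they satisfy (I1).

Let $B$ be a new block formed from a small group $\Gamma$. All other regions are at distance more than $13\Delta$ from $\Gamma$, so contracting them does not change distances from $\Gamma$ that are below $9\Delta$. By (9), for $s\le4\Delta$, the edges with an end at distance less than $s$ from $B$ in the new graph $H$ have capacity at most $\gamma s/2$.

Now let $A$ be a non-hub and let $s\le2\Delta$. Suppose some new non-hub $B$, possibly $A$ itself, is at distance less than $s$ from $A$ in the new graph $H^\circ$. The preceding bound, applied with $2s$, gives $vol^\circ(A,s)\le\gamma s$.

Otherwise, $A$ is an old block that was not dense, and every edge counted in $vol^\circ(A,s)$ was also counted before the stage. Again $vol^\circ(A,s)\le\gamma s$. ∎

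**Lemma 3.6** *For a group with $m$ centers, the number of edges bought in Step 4 plus the price of the flows in Step 5 is*

$$O\Big(\beta W+m\Delta+\sum_{B\in R}rad(B)\big(1+u(\delta(B))\big)+\Delta\sum_{\text{hubs }B\in R}u(\delta(B))\Big).\tag{11}$$

**Proof.** A path from Step 2 lifts at price at most $18\Delta+14\Delta$, plus twice the radii of its interior blocks. A segment of weight $\omega>\Delta$ lifts at price at most $5\Delta+7\Delta+2\omega\le14\omega$. No block is counted twice among these interiors and weights. Thus Step 4 buys at most $32m\Delta+14\sum_{B\in R}rad(B)$ edges.

In Step 5, write $E(Q)$ for the set of edges of $H$ inside $Q$. The flow for $Q$ has price at most

$$2u(E(Q))+2\sum_{B\in Q}rad(B)\,u(\delta(B))+28\Delta\,u(\delta(Q)).$$

We sum over the parts, using $\sum_Qu(E(Q))\le W$ and

$$\sum_Qu(\delta(Q))\le\frac W\Delta+\frac{4\beta W}\Delta+\sum_{\text{hubs }B\in R}u(\delta(B)).$$

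This gives (11). ∎

### 3.4 The total cost

**Proof of Theorem 3.1.** We stop after the first stage with $\Delta\ge\max\{|V|,2U/\gamma\}$. All groups of that stage are small, so no hubs remain. Lemma 3.4, at scale $2\Delta$, now applies to the set of all blocks. By Gale's theorem and Observation 3.3, the remaining demand can be routed at price at most

$$2U+2\sum_Brad(B)\,u(\delta(B)).\tag{12}$$

It remains to bound the sum of (12) and of (11) over all groups of all stages.

Consider an edge counted in $W(\Gamma)$ for a large group at scale $\Delta$. After that stage, both of its ends are within distance $9\Delta-\rho\le5\Delta$ of the new hub. In the next stage, that hub is a center and its region extends to distance at least $8\Delta$. The edge is therefore contracted by the end of the next stage. So each edge is counted by at most two large groups, and

$$\sum_{\Gamma\text{ large}}W(\Gamma)\le2U,\qquad\sum_{\Gamma\text{ large}}\Delta(\Gamma)\le4U/\gamma,\tag{13}$$

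where $\Delta(\Gamma)$ is the scale of $\Gamma$.

We next bound the sum of the scales of all centers.

- By (8), a group containing a dense center is large, and it contains at most $W/(\gamma\Delta)$ dense centers. These contribute at most $2U/\gamma$.
- There are at most $2U/\gamma$ initial hubs, each at scale 1.
- Every other hub comes from a large group at half its scale. By (13), these contribute at most $8U/\gamma$.

Every group has a center, and a small group has $W\le\gamma\Delta/2$. We conclude that

$$\sum_\Gamma m(\Gamma)\Delta(\Gamma)\le12U/\gamma,\qquad\sum_\Gamma W(\Gamma)\le8U.\tag{14}$$

Finally, each block is either absorbed into exactly one region or appears in (12). A block formed from $\Gamma$ has radius $14\Delta(\Gamma)$ and cut capacity at most $W(\Gamma)/\Delta(\Gamma)$. Hence the terms involving radii sum to $O\big(\sum_\Gamma(\Delta(\Gamma)+W(\Gamma))\big)$. The last terms of (11) sum to at most $2U+2\sum_\Gamma W(\Gamma)$.

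By (14), the total is $O(\beta U)$. ∎

## 4 From rent-or-buy costs to general costs

For a positive integer threshold $\theta$, define

$$\Phi(\theta)=\min\Big\{\sum_ec_e(\theta)\min\{1,|f_e|/\theta\}:\ f\in\mathbb Z^E,\ \partial f=d\Big\}.$$

Allowing real flows does not change this value. Given a real flow, pay in full for the edges with $|f_e|\ge\theta$. Then treat those edges as free and the others as linear, and take an integral minimum cost flow.

**Lemma 4.1** *If $w$ is feasible for (3), then*

$$\Phi(\theta)\le O(\log\min\{k,h\})\sum_{e,t}c_e(\theta)\min\{1,t/\theta\}\,w_e^t .$$

**Proof.** Put $b=d/\theta$, $\ell_e=c_e(\theta)$ and $u_e=\sum_t\min\{1,t/\theta\}w_e^t$. For $r=|d(S)|>0$ we have

$$\min\{1,t/\theta\}\ge\min\{1,r/\theta\}\cdot\min\{1,t/r\}.$$

So (3) implies (5), and we can apply Theorem 3.1. ∎

We now combine solutions for different thresholds. For a single sink and a common tariff, rent-or-buy solutions were combined by Goel and Post [13], and well-separated thresholds were used by Guha, Meyerson and Munagala [15]. Rounding demands to multiples of a cable size along a bought subgraph is also a known device; see [17]. With many sources and sinks, we apply it to the differences of consecutive solutions, so that errors do not accumulate.

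**Lemma 4.2** *Let $1=\theta_0<\dots<\theta_p$ be powers of two with $\theta_p>n$. Suppose that for each $i<p$ there is a positive integer $M_i$ such that, for every edge $e$,*

$$c_e(M_i)\le4c_e(\theta_i)\qquad\text{and}\qquad\frac{c_e(M_i)}{M_i}\le4\,\frac{c_e(\theta_{i+1})}{\theta_{i+1}}.\tag{15}$$

*Then $z^*\le16\sum_{i=0}^p\Phi(\theta_i)$.*

**Proof.** Let $f^i$ be an integral flow with no directed cycle that attains $\Phi(\theta_i)$. Let $F_i=\{e:|f_e^i|\ge\theta_i\}$. Let $\phi^i$ equal $f^i$ outside $F_i$ and zero on $F_i$. Then $\phi^0=0$ and $\phi^p=f^p$, so

$$d=\sum_{i<p}\partial(\phi^{i+1}-\phi^i).\tag{16}$$

Fix $i$, and write $M=M_i$, $\phi=\phi^{i+1}-\phi^i$ and $F=F_i\cup F_{i+1}$. The integral flow $(f^i-\phi^i)-(f^{i+1}-\phi^{i+1})$ is supported on $F$ and has net inflow $\partial\phi$. Reduce its entries modulo $M$ to obtain a flow $\psi$, supported on $F$, with entries in $\{0,\dots,M-1\}$. Then $\partial(\phi-\psi)$ is divisible by $M$.

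By the integrality of minimum cost flows, there is a flow $\psi'\in M\mathbb Z^E$ with $\partial\psi'=\partial(\phi-\psi)$ and

$$\sum_e\frac{c_e(M)}M|\psi'_e|\le\sum_e\frac{c_e(M)}M|\phi_e-\psi_e|.$$

By subadditivity, the left-hand side is at least the cost of $\psi'$ in (1). Thus $\psi+\psi'$ has net inflow $\partial\phi$ and costs at most

$$2\sum_{e\in F}c_e(M)+\sum_e\frac{c_e(M)}M\big(|\phi_e^i|+|\phi_e^{i+1}|\big).$$

Along powers of two, $c_e(\theta)$ is nondecreasing and $c_e(\theta)/\theta$ is nonincreasing. Hence both inequalities in (15) hold with either $\theta_i$ or $\theta_{i+1}$ on the right. The last expression is therefore at most $8(\Phi(\theta_i)+\Phi(\theta_{i+1}))$.

By (16), the sum of these flows over $i$ is feasible for (1). Subadditivity gives the claimed bound on its cost. ∎

We will also use the inequality

$$c_e(\theta)\min\{1,t/\theta\}\le2c_e(t).\tag{17}$$

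For $t\ge\theta$ it follows from monotonicity. For $1\le t<\theta$ it follows from $c_e(\theta)\le\lceil\theta/t\rceil c_e(t)$.

**Proof of Theorem 2.1(ii).** Take $\theta_i=M_i=2^i$ and $p=\lfloor\log_2n\rfloor+1$. Then (15) holds. By Lemma 4.1 and (17), each $\Phi(\theta_i)$ is at most $O(\log\min\{k,h\})\,z_{CUT}$. Now apply Lemma 4.2. ∎

**Proof of Theorem 2.1(i).** Let $c_e=\ell_ec$. Let $\bar\theta$ be the smallest power of two exceeding $n$, and put $\theta_0=1$. Given $\theta_i<\bar\theta$, let $\theta_{i+1}$ be the smallest power of two $\theta>\theta_i$ that either equals $\bar\theta$ or satisfies both

$$c(\theta)\ge2c(\theta_i)\qquad\text{and}\qquad\frac{c(\theta)}\theta\le\frac{c(\theta_i)}{2\theta_i}.\tag{18}$$

We may assume $c(1)>0$, as otherwise all costs vanish. One of the conditions in (18) then fails at $\theta_{i+1}/2$. If the first fails, (15) holds with $M_i=\theta_{i+1}$. If the second fails, (15) holds with $M_i=\theta_i$.

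We claim that, for every $t\ge1$,

$$\sum_{i=0}^pc(\theta_i)\min\{1,t/\theta_i\}\le8c(t).$$

By (18), the terms with $i<p$ and $\theta_i\le t$ at least double from one to the next, so they sum to at most $2c(t)$. The terms with $i<p$ and $\theta_i>t$ at least halve, so by (17) they sum to at most $4c(t)$. The last term is at most $2c(t)$.

Summing the bound of Lemma 4.1 over $i$ now gives $\sum_i\Phi(\theta_i)\le O(\log\min\{k,h\})\,z_{CUT}$. Lemma 4.2 completes the proof. ∎

These results also apply to the usual formulation of undirected single-commodity network loading. There, one may install any number $y_{ej}$ of facilities of type $j$ on edge $e$. Each has positive integer capacity $\kappa_j$ and price $p_{ej}\geq 0$.

**Corollary 4.3** *For this problem, consider the linear program given by $y\ge0$ and*

$$\sum_{e\in\delta(S)}\sum_j\min\{\kappa_j,|d(S)|\}\,y_{ej}\ge|d(S)|\qquad\forall S\subseteq V.$$

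*Its value is within the factor in Theorem 2.1(ii) of the optimum. If $p_{ej}=\ell_ep_j$, it is within the factor in Theorem 2.1(i).*

**Proof.** Let $c_e(t)$ be the lowest price of installing capacity at least $t$ on $e$. This function is nondecreasing and subadditive. Given a feasible $y$, let $w_e^t$ be the sum of the $y_{ej}$ with $\min\{\kappa_j,n\}=t$. Then $w$ is feasible for (3) and costs no more than $y$. ∎

## 5 Lower bounds

We first show that the bound for a common tariff is tight, even when all facets of MEP are used.

**Proof of Theorem 2.1(iv).** Let $N=\min\{k,h-1\}$. As $z^*\ge z_{MEP}$, we may assume that $N$ is large. There are constants $q\geq 3$ and $\eta>0$ such that, for all large $N$, some $N$-node graph $G$ has maximum degree at most $q$ and satisfies $|\delta(S)|\ge\eta|S|$ whenever $|S|\le N/2$; see [18]. This graph has diameter $O(\log N)$ and no $K_h$ minor.

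Let one node $v_0$ have demand $N-1$, and let every other node supply one unit. Take $n=N-1$. Give every edge the cost $c(t)=\min\{t,M\}$, where $M=\lceil\sqrt N\rceil$.

Put $w_e^1=1/\eta$ on every edge. For each node $v$, also add $2/N$ to $w_e^n$ along a shortest path from $v$ to $v_0$. For a set $S$ not containing $v_0$, we have $|d(S)|=|S|$. The variables $w^1$ satisfy (3) when $|S|\le N/2$, and the variables $w^n$ satisfy it otherwise. The cost is $O(N+M\log N)=O(N)$. By Theorem 2.1(iii), $z_{MEP}=O(N)$.

Now let $f$ be optimal for (1). We may assume $z^*\le N\log N$. Let $Z$ consist of $v_0$ and the ends of all edges with $|f_e|\ge M$, so that $|Z|=O(\sqrt N\log N)$. Let $y_v$ be the distance from $v$ to $Z$. By the degree bound, at least $N/2$ nodes have $y_v\ge\frac14\log_qN$.

The function $y$ changes by at most one along any edge, and it does not change along edges with $|f_e|\ge M$. Therefore

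$$z^*\ \ge\sum_{e:\,|f_e|<M}|f_e|\ \ge\ \Big|\sum_vd_vy_v\Big|\ =\ \sum_vy_v\ =\ \Omega(N\log N).\qquad∎$$

One may add to (2) the constraint that the variables of each edge sum to at most one. The upper bounds on $z^*/z_{MEP}$ remain valid. So does the lower bound, after replacing each edge by sufficiently many parallel copies.

The next example shows that hard capacities cannot be allowed. It adapts an example that Chakrabarty, Chekuri, Khanna and Korula [5] gave for knapsack cover inequalities.

**Example 5.1** *A source $v^-$ sends $n\ge2$ units to a sink $v^+$ through nodes $v_1,\dots,v_n$. Each edge $v^-v_i$ is free but has capacity one. Each edge $v_iv^+$ is uncapacitated and has a fixed charge of one. The graph is series-parallel, and every feasible flow costs $n$.*

*Put $x^1=1$ on each arc $(v^-,v_i)$, and $x^n=1/n$ on each arc $(v_i,v^+)$. This point has cost one and satisfies flow balance, which suffices for the sets with $d(S)=0$.*

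*Suppose $S$ contains $v^+$ and exactly $j$ of the nodes $v_i$, but not $v^-$. Then $X_1(S)=j$, $X_n(S)=1-j/n$, and all other coordinates vanish. This is a convex combination of the two points of $K(n,n)$ given by $X_1=n$ and by $X_n=1$. Hence $x$ satisfies all MEP constraints, and the gap is at least $n$.*

## 6 Conclusion

We determined the order of the worst-case integrality gap of the MEP relaxation for undirected, uncapacitated single-commodity networks with a common tariff. The gap is bounded by a constant on every class of networks that excludes a fixed minor, and it is logarithmic in the number of terminals in general. For nondecreasing subadditive costs on undirected networks, facets beyond one family of rank one MIR inequalities improve the bound by at most a constant factor.

Without a common tariff, our upper and lower bounds differ by a factor of order $\log 2n$, and we do not know whether any dependence on $n$ is necessary. Our results concern the value of the relaxation and do not give an algorithm for separating over all node sets. They also do not cover directed networks, or the side constraints of the capacitated spanning tree and vehicle routing problems. It would be interesting to know whether the other facets of MEP give more than a constant factor improvement for directed networks.

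## References

[1] A. Atamtürk. On capacitated network design cut-set polyhedra. *Mathematical Programming*, 92:425–437, 2002.

[2] B. Awerbuch and Y. Azar. Buy-at-bulk network design. In *Proceedings of FOCS*, 1997.

[3] D. Bienstock and O. Günlük. Capacitated network design: polyhedral structure and computation. *INFORMS Journal on Computing*, 8:243–259, 1996.

[4] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 34:358–372, 2005.

[5] D. Chakrabarty, C. Chekuri, S. Khanna, and N. Korula. Approximability of capacitated network design. arXiv:1009.5734, 2010.

[6] C. Chekuri and R. Jain. Approximation algorithms for hop constrained and buy-at-bulk network design via hop constrained oblivious routing. arXiv:2404.16725, 2024.

[7] C. Chekuri, S. Khanna, and J. Naor. A deterministic algorithm for the cost-distance problem. In *Proceedings of SODA*, 2001.

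[8] J. Conroy and A. Filtser. How to protect yourself from threatening skeletons: optimal padded decompositions for minor-free graphs. In *Proceedings of STOC*, 2025.

[9] S. Dash, R. Fukasawa, and O. Günlük. On a generalization of the master cyclic group polyhedron. Manuscript dated March 6, 2008.

[10] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69:485–497, 2004.

[11] D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics*, 7:1073–1082, 1957.

[12] I. Gholami and M. Hajiaghayi. Nonuniform buy-at-bulk network design: tight approximation and LP integrality gap. arXiv:2611.06894, 2026.

[13] A. Goel and I. Post. One tree suffices: a simultaneous $O(1)$-approximation for single-sink buy-at-bulk. arXiv:1004.2291, 2010.

[14] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24:296–317, 1995.

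[15] S. Guha, A. Meyerson, and K. Munagala. A constant factor approximation for the single sink edge installation problems. In *Proceedings of STOC*, 2001.

[16] A. Gupta, I. Newman, Y. Rabinovich, and A. Sinclair. Cuts, trees and $\ell_1$-embeddings of graphs. *Combinatorica*, 24:233–269, 2004.

[17] R. Hassin, R. Ravi, and F. S. Salman. Approximation algorithms for a capacitated network design problem. *Algorithmica*, 38:417–431, 2004.

[18] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43:439–561, 2006.

[19] P. Klein, S. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. In *Proceedings of STOC*, 1993.

[20] K. Talwar. The single-sink buy-at-bulk LP has constant integrality gap. In *Proceedings of IPCO*, 2002.

[21] E. Uchoa, R. Fukasawa, J. Lysgaard, A. Pessoa, M. Poggi de Aragão, and D. Andrade. Robust branch-cut-and-price for the capacitated minimum spanning tree problem over a large extended formulation. *Mathematical Programming*, 112:443–472, 2008.
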